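# An Elementary Convergence Proof for a Regularization Semismooth Newton Method for $P_0$-NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Gu and Wang [Numer. Math. Theor. Meth. Appl., 5 (2012), pp. 186–204] proposed a non-monotone regularization Newton method for nonlinear complementarity problems, with parameters $p>1$ and $\theta\in[0,1]$. We give a short proof of their global convergence theorem for all $p>1$ and $\theta\in(0,1]$. The hypotheses are theirs: the mapping is a continuously differentiable $P_0$-function, and the solution set is nonempty and bounded. A minimization over a fixed ball takes the place of the mountain pass theorem or degree theory. We also prove their superlinear rate under their local hypotheses, with order $\min\{p,2\}$ when the Jacobian is locally Lipschitz. Two examples show that the original statements are false in the remaining cases: global convergence can fail for $\theta=0$, and quadratic convergence can fail for $p<2$.

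**AMS subject classifications:** 90C33, 65K10

**Key words:** Nonlinear complementarity problem, $P_0$-function, semismooth Newton method, non-monotone line search, global convergence.

## 1. Introduction

Given a continuously differentiable mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point of
$$S:=\{x\in\mathbb R^n:\ x\ge0,\ f(x)\ge0,\ x^Tf(x)=0\}.$$
We consider the case of a $P_0$-function: whenever $x\ne y$, some index $i$ satisfies
$$x_i\ne y_i,\qquad (x_i-y_i)(f_i(x)-f_i(y))\ge0. \tag{1.1}$$

Hu, Huang and Chen [1] introduced the NCP-function
$$\omega(a,b):=\big[\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big]^{1/p}-a-b. \tag{1.2}$$
Lu, Gu and Wang [2] regularized it by the symmetric perturbation of [3]. For $z=(\mu,x)\in\mathbb R^{1+n}$, their construction can be written as
$$g_i(z):=x_i\,(\mu,1)+f_i(x)\,(1,\mu)\in\mathbb R^2,\qquad \Phi_i(z):=\omega(g_i(z)), \tag{1.3}$$
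$$H(z):=(\mu,\Phi(z)),\qquad \Psi(z):=\|H(z)\|^2. \tag{1.4}$$
They solve $H(z)=0$ by a Newton method with a non-monotone line search. Their main result [2, Theorem 4.1] says that, if $S$ is nonempty and bounded, the iterates are bounded and accumulate only in $\{0\}\times S$.

The difficulty is to keep the iterates bounded as $\mu\to0$, because $\Phi(0,\cdot)$ need not be coercive. We know of two earlier approaches. The first is that of Facchinei and Kanzow [4], which rests on the mountain pass theorem; see also Sun [5]. In [2, Lemma 4.1] the proof of this step is omitted with a reference to [4]. The second uses the theory of weakly univalent functions of Gowda and Sznajder [6] and Ravindran and Gowda [7], which rests on topological degree; see also [8, Section 3.6] and [9].

In this paper we use neither tool. We minimize $\|\Phi(\mu_k,\cdot)-\Phi(\mu_k,x^k)\|$ over a fixed ball around $S$. For large $k$ the minimizer is interior, so the minimum is zero, and injectivity shows that the minimizer is $x^k$ itself. The plan of finding a preimage near $S$ and then invoking injectivity comes from the weak univalence approach. Finding a preimage by minimizing a residual is a classical step in proofs of the inverse function theorem [10, Theorem 2-11], [11, Section 7.1]. Our observation is that this step is all that the present problem needs.

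The rest of the proof also becomes shorter. Sublinearity of $\omega$ and the inequality $\omega(\mu,1)<0$ give injectivity, nonsingularity and coercivity. This replaces the Jacobian formulas, Hölder estimates and case distinctions of [2, Propositions 2.1, 2.2 and 2.4]. The non-monotone line search is handled by taking one upper limit. Beyond elementary analysis, we use only the basic rules for generalized derivatives listed in Section 2.

The algorithm in [2] also admits $\theta=0$. We show that the theorem is false there, so our range $\theta\in(0,1]$ is the largest possible. For completeness we prove the local result [2, Theorem 4.2] by the standard argument of [5, 12], and correct its order of convergence for $p<2$.

Section 2 establishes the properties of $H$, and Section 3 recalls the method. Convergence is proved in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

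Throughout, $f$ is a continuously differentiable $P_0$-function and $p>1$. Except in Example 5.1, $\theta\in(0,1]$. The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_n$ are the coordinate vectors of $\mathbb R^n$, and $e_0:=(1,0,\dots,0)\in\mathbb R^{1+n}$. We write $z^k=(\mu_k,x^k)$ and $\Psi_k=\Psi(z^k)$.

## 2. Preliminaries

For a locally Lipschitz mapping $F$, let $\partial F$ be Clarke's generalized Jacobian, or generalized gradient in the scalar case. It reduces to the derivative where $F$ is $C^1$, and to the subdifferential when $F$ is a convex function. We use three rules from [11].

**(C1)** The mapping $\partial F$ has nonempty values and a closed graph, and is locally bounded. The $i$-th row of any $V\in\partial F(z)$ belongs to $\partial F_i(z)$ [11, Proposition 2.6.2].

**(C2)** If $g$ is $C^1$ and $h$ is real-valued and locally Lipschitz, then $\partial(h\circ g)(z)\subseteq g'(z)^T\partial h(g(z))$ [11, Theorem 2.3.10].

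**(C3)** At a local minimizer $x$ of $\|F\|^2$, there are $q_i\in\partial F_i(x)$ with $\sum_iF_i(x)q_i=0$ [11, Proposition 2.3.2 and Theorem 2.3.9].

By (C1), if all elements of $\partial H(z)$ are nonsingular for $z$ in a compact set, their inverses are uniformly bounded on a neighborhood of that set. Otherwise a convergent subsequence would produce a singular element at a point of the set.

**Lemma 2.1.**

(a) *The function $\omega$ is sublinear. In particular, each $\xi\in\partial\omega(w)$ satisfies $\xi^Tw=\omega(w)$, and $\xi^Tw'\le\omega(w')$ for all $w'$.*

(b) *The numbers $\omega(a,b)$ and $-\min\{a,b\}$ have the same sign. Hence $H^{-1}(0)=\{0\}\times S$, and*
$$\kappa(\mu):=-\omega(\mu,1)=-\omega(1,\mu)>0\qquad\text{for }\mu>0.$$

(c) *The function $\Psi$ is $C^1$, and $\nabla\Psi(z)=2V^TH(z)$ for every $V\in\partial H(z)$.*

**Proof.** (a) The first term $N(a,b)$ of (1.2) is a norm, being the $\ell_p$-norm of an injective linear image of $(a,b)$. The remaining terms are linear.

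(b) By symmetry, let $a\ge b$. The number $N^p$ is a convex combination of $|a|^p+|b|^p$ and $|a-b|^p$. Both are less than $(a+b)^p$ if $b>0$, and both equal it if $b=0$. If $b<0$, both are at least $\max\{a,0\}^p$, so $N\ge\max\{a,0\}>a+b$.

(c) The function $\omega$ is Lipschitz, vanishes at the origin, and is $C^1$ elsewhere. Thus $\omega^2$ is $C^1$, and so is $\Psi$. If $\Phi_i(z)\neq0$, the corresponding row of $V$ is $\nabla\Phi_i(z)^T$. If $\Phi_i(z)=0$, that component contributes zero to both sides of the formula. $\square$

The next proposition is the only place where (1.1) is used directly. The end of its proof is the classical argument for Jacobians of $P_0$-functions (cf. [13]).

**Proposition 2.1.** *Let $\mu>0$ and $z=(\mu,x)$.*

(a) *For every $y\ne x$ there is an index $i$ with*
$$|\Phi_i(\mu,x)-\Phi_i(\mu,y)|\ge\kappa(\mu)|x_i-y_i|>0. \tag{2.1}$$
*In particular, $\Phi(\mu,\cdot)$ is injective.*

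(b) *For each $i$, let $q_i$ be a generalized gradient of $\Phi_i(\mu,\cdot)$ at $x$, or the $x$-part of an element of $\partial\Phi_i(z)$. Then $q_1,\dots,q_n$ are linearly independent. In particular, every $V\in\partial H(z)$ is nonsingular.*

**Proof.** (a) Take $i$ from (1.1). After exchanging $x$ and $y$ if necessary, $a:=x_i-y_i>0$ and $b:=f_i(x)-f_i(y)\ge0$. Since $g_i(\mu,x)=g_i(\mu,y)+a(\mu,1)+b(1,\mu)$, sublinearity gives
$$\Phi_i(\mu,x)\le\Phi_i(\mu,y)-\kappa(\mu)(a+b).$$

(b) In both cases, (C2) provides $\xi_i\in\partial\omega(g_i(z))$ with
$$q_i=a_ie_i+b_i\nabla f_i(x),\qquad a_i=\xi_i^T(\mu,1),\quad b_i=\xi_i^T(1,\mu).$$
By Lemma 2.1, $a_i,b_i\le-\kappa(\mu)<0$. Suppose that $d\ne0$ is orthogonal to all $q_i$. Then
$$d_i\nabla f_i(x)^Td=-(a_i/b_i)d_i^2<0\qquad\text{whenever }d_i\ne0.$$
For small $\tau>0$, no index satisfies (1.1) for the pair $x$, $x+\tau d$, a contradiction. The last assertion follows from (C1), since the first row of $V$ is $e_0^T$. $\square$

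Coercivity follows from (2.1) by the usual truncation of coordinates [2, 4].

**Proposition 2.2.** *If $\{\mu_k\}$ lies in a compact subset of $(0,\infty)$ and $\{\Phi(z^k)\}$ is bounded, then $\{z^k\}$ is bounded.*

**Proof.** Otherwise, along a subsequence, $|x_i^k|\to\infty$ for $i$ in a nonempty set $J$, while the other coordinates stay bounded. Obtain $y^k$ from $x^k$ by setting the coordinates in $J$ to zero. The index in (2.1) for this pair lies in $J$, so
$$\kappa(\mu_k)\min_{i\in J}|x_i^k|\le\|\Phi(z^k)\|+\|\Phi(\mu_k,y^k)\|.$$
The left side tends to infinity and the right side is bounded, a contradiction. $\square$

**Assumption 2.1.** *The set $S$ is nonempty and bounded.*

## 3. The Semismooth Newton Method

We state the method of [2] with a freer choice of the reference value $C_k$.

**Algorithm 3.1.**

**Step 0** Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$, $t\in[1/2,1]$, $\varepsilon>0$ and an integer $M\ge1$. Choose $z^0$ with $\mu_0>0$, and $\gamma\in(0,1)$ with $\gamma\mu_0<1$. Put $c:=2(1-\gamma\mu_0)$ and $k:=0$.

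**Step 1** Put $\beta_k:=\gamma\min\{1,\Psi_0^t,\dots,\Psi_k^t\}$, and choose $C_k$ such that
$$\Psi_k\le C_k\le\max_{\max\{0,k-M\}\le j\le k}\Psi_j,\qquad C_k=\Psi_k\ \text{ if }\Psi_k<\varepsilon. \tag{3.1}$$

**Step 2** Pick $V_k\in\partial H(z^k)$ and solve
$$V_k\Delta z^k=-H(z^k)+\mu_0\beta_ke_0. \tag{3.2}$$

**Step 3** Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\Psi(z^k+\alpha\Delta z^k)\le C_k-\sigma c\alpha\Psi_k. \tag{3.3}$$

**Step 4** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

The upper bound in (3.1) is the reference value of Grippo, Lampariello and Lucidi [14]. The choice made in [2] is
$$C_k=\frac{\Psi_k+\eta_k\sum_i\eta_{k-i}\Psi_{k-i}}{1+\eta_k\sum_i\eta_{k-i}},$$
with sums over $1\le i<\min\{k,M\}$ and weights $\eta_j\in[0,1]$. There $\eta_k=0$ if $\Psi_k<\varepsilon$ or $\sum_i\eta_{k-i}(\Psi_{k-i}-\Psi_k)\le0$. This $C_k$ is a convex combination of recent values, and the rule for $\eta_k$ gives the other two requirements in (3.1). The stopping test $\Psi_k=0$ of [2] is never met, because $\mu_k>0$ by the next lemma. Hence every run of their method is a run of Algorithm 3.1.

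The following bookkeeping is as in [2, 5].

**Lemma 3.1.** *Algorithm 3.1 is well defined, and for every $k$,*
$$0<\mu_0\beta_k\le\mu_k\le\mu_0,\qquad \Psi_k\le\Psi_0, \tag{3.4}$$
$$\nabla\Psi(z^k)^T\Delta z^k\le-c\Psi_k. \tag{3.5}$$

**Proof.** The bounds (3.4) hold for $k=0$; assume them up to $k$. Proposition 2.1(b) shows that (3.2) is solvable. We have $\mu_k\le\Psi_k^{1/2}$ and $\beta_k\le\gamma\min\{1,\Psi_k^t\}\le\gamma\Psi_k^{1/2}$. So Lemma 2.1(c) gives
$$\nabla\Psi(z^k)^T\Delta z^k=-2\Psi_k+2\mu_0\beta_k\mu_k\le-c\Psi_k<0.$$
As $\sigma<1$ and $C_k\ge\Psi_k$, Step 3 terminates, and $\Psi_{k+1}\le C_k\le\Psi_0$. By the first row of (3.2),
$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\mu_0\beta_k\in[\mu_0\beta_k,\mu_k].$$
Thus $\Psi_{k+1}>0$ and $0<\beta_{k+1}\le\beta_k$, which proves (3.4) for $k+1$. $\square$

## 4. Convergence of Algorithm 3.1

We begin with the step for which earlier work uses the mountain pass theorem or degree theory.

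**Lemma 4.1.** *Under Assumption 2.1, every sequence $\{z^k\}$ with $\mu_k>0$ and $H(z^k)\to0$ is bounded.*

**Proof.** Fix $\bar x\in S$ and a closed ball $B$ whose interior contains $S$. Let $y^k$ minimize $\|\Phi(\mu_k,\cdot)-\Phi(z^k)\|$ over $B$. Comparison with $\bar x$ gives
$$\|\Phi(\mu_k,y^k)\|\le\|\Phi(\mu_k,\bar x)\|+2\|\Phi(z^k)\|\to0.$$
Hence all accumulation points of $\{y^k\}$ lie in $S$, and $y^k$ is interior to $B$ for large $k$. For such $k$, (C3) gives
$$\sum_i\big[\Phi_i(\mu_k,y^k)-\Phi_i(\mu_k,x^k)\big]q_i=0,$$
where $q_i$ is a generalized gradient of $\Phi_i(\mu_k,\cdot)$ at $y^k$. By Proposition 2.1(b), every bracket vanishes. By Proposition 2.1(a), $x^k=y^k\in B$. $\square$

**Lemma 4.2.** *Every sequence generated by Algorithm 3.1 satisfies $\Psi_k\to0$.*

**Proof.** Suppose that $\psi:=\inf_k\Psi_k>0$. Then $\beta_k\ge\gamma\min\{1,\psi^t\}$. By (3.4) and Proposition 2.2, the iterates lie in a compact subset of $\{\mu>0\}$. By Proposition 2.1(b) and (C1), $\{V_k^{-1}\}$ is bounded, and hence so is $\{\Delta z^k\}$.

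Since $\nabla\Psi$ is uniformly continuous on bounded sets, (3.5) yields $\bar\alpha\in(0,1]$ such that, for all $k$ and all $\alpha\in(0,\bar\alpha]$,
$$\Psi(z^k+\alpha\Delta z^k)\le\Psi_k-c\alpha\Psi_k+(1-\sigma)c\alpha\psi\le C_k-\sigma c\alpha\Psi_k.$$
Therefore $\alpha_k\ge\delta\bar\alpha$, and
$$\Psi_{k+1}\le C_k-\sigma c\delta\bar\alpha\psi\qquad\text{for all }k.$$
This is impossible, because $\limsup C_k\le\limsup\Psi_k<\infty$ by (3.1) and (3.4).

So the positive numbers $\Psi_k$ have infimum zero. Once one of them is below $\varepsilon$, (3.1) and (3.3) make the sequence decrease from then on. Its limit is therefore zero. $\square$

**Theorem 4.1.** *Let $f$ be a continuously differentiable $P_0$-function, let $p>1$ and $\theta\in(0,1]$, and let Assumption 2.1 hold. Then Algorithm 3.1 generates a bounded infinite sequence, and each accumulation point $(\mu_*,x^*)$ has $\mu_*=0$ and $x^*\in S$.*

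**Proof.** Lemmas 3.1 and 4.2 give $\mu_k>0$ and $H(z^k)\to0$. Lemma 4.1 gives boundedness. By continuity, the accumulation points lie in $H^{-1}(0)=\{0\}\times S$. $\square$

This completes the proof of the main theorem. We turn to the local rate. The estimates in [2, Theorem 4.2] are printed with $z^{k+1}-z^k$ on the left, which we read as a misprint for $z^{k+1}-z^*$.

**Theorem 4.2.** *Let $f$ be a continuously differentiable $P_0$-function, and let $p>1$, $\theta\in(0,1]$ and $t=1$. Let $z^*$ be an accumulation point of the iterates such that every $V\in\partial H(z^*)$ is nonsingular. Then $z^k\to z^*$, and*
$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\mu_{k+1}=o(\mu_k).$$
*If, in addition, $f'$ is Lipschitz near $x^*$, then with $r:=\min\{p,2\}$,*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^r),\qquad\mu_{k+1}=O(\mu_k^r).$$

**Proof.** By Lemma 4.2, $H(z^*)=0$. We first show that, as $\rho:=\|z-z^*\|\to0$,
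$$H(z)-V(z-z^*)=o(\rho)\qquad\text{uniformly in }V\in\partial H(z). \tag{4.1}$$
The $\mu$-component is zero. Put $w=g_i(z)$ and $w^*=g_i(z^*)$. By (C1), (C2) and Lemma 2.1(a), the component belonging to $\Phi_i$ equals
$$\xi^Tw^*+\xi^T\big[w-w^*-g_i'(z)(z-z^*)\big]$$
for some $\xi\in\partial\omega(w)$. The bracket is $o(\rho)$, and $\xi$ is bounded. The first term vanishes if $w^*=0$. Otherwise $\omega$ is $C^1$ near $w^*$, and $\omega(w^*)=0$ gives
$$\xi^Tw^*=\omega(w)-\omega(w^*)-\nabla\omega(w)^T(w-w^*)=o(\rho).$$
This proves (4.1). Away from the origin, $\nabla\omega$ is locally Hölder with exponent $r-1$, as is the derivative of $s\mapsto|s|^p$. If $f'$ is Lipschitz near $x^*$, the bracket is $O(\rho^2)$, so (4.1) holds with $O(\rho^r)$.

Near $z^*$, both $V$ and $V^{-1}$ are bounded. By (4.1), $\|H(z)\|$ then lies between two positive multiples of $\rho$. Write $\rho_k=\|z^k-z^*\|$. Since $\mu_0\beta_k\le\Psi_k=O(\rho_k^2)$,
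$$z^k+\Delta z^k-z^*=V_k^{-1}\big[V_k(z^k-z^*)-H(z^k)+\mu_0\beta_ke_0\big]=o(\rho_k), \tag{4.2}$$
with $O(\rho_k^r)$ in the Lipschitz case. In particular, $\Psi(z^k+\Delta z^k)=o(\Psi_k)$ as $\rho_k\to0$, whereas $C_k-\sigma c\Psi_k\ge(1-2\sigma)\Psi_k$.

Thus there is a ball about $z^*$, independent of $z^0$ and $\gamma$, in which $\alpha_k=1$ and $\rho_{k+1}\le\rho_k/2$. The iterates enter this ball, so they converge to $z^*$ at the rate (4.2).

Finally, for large $k$, the number $\Psi_k$ is the least of $1,\Psi_0,\dots,\Psi_k$, so $\mu_{k+1}=\gamma\mu_0\Psi_k$. The estimates for $\mu_k$ follow from $\Psi_k=o(\Psi_{k-1})$ and $\Psi_k=O(\Psi_{k-1}^r)$, respectively. $\square$

## 5. Two Counterexamples

Both examples use $n=1$ and $f\equiv1$, a smooth $P_0$-function with $S=\{0\}$. We take $C_k=\Psi_k$, which is the rule of [2] for $M=1$.

**Example 5.1** (Theorem 4.1 fails for $\theta=0$). Here $\Phi(\mu,x)=-2\min\{\mu x+1,\,x+\mu\}$. Kinks of the minimum function are a known obstacle to line searches [15], and we make the iterates converge to one. Put
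$$\delta=\frac1{10},\qquad\tau_k=10^{-k-1},\qquad\mu_k=\frac12+\frac12\prod_{j\ge k}(1-\tau_j)^{-1},\qquad\gamma=\frac1{2\mu_0}.$$
Then $c=1$. From $\prod_{j\ge k}(1-\tau_j)\ge1-\frac{10}9\tau_k$ we get $1<\mu_k<1+\tau_k$. We claim that the algorithm started at $(\mu_0,-2)$ generates $z^k=(\mu_k,-2)$.

Assume this up to $k$. Near $z^k$ we have $\Phi=-2(\mu x+1)$. Also $\beta_k=\gamma$, since $\Psi_0,\dots,\Psi_k>1$. So (3.2) gives $\Delta z^k=(\frac12-\mu_k,\,0)$. For $s\ge0$,
$$\Psi(1+s,-2)=5+18s+17s^2,\qquad\Psi(1-s,-2)=5+6s+5s^2.$$
In particular, $\Psi_k<5+20\tau_k\le7$.

A trial step $\alpha\ge10\tau_k$ takes $\mu$ below $1-4\tau_k$, where $\Psi>5+24\tau_k$, so it is rejected. The step $\alpha=\tau_k$ leads to $(\mu_{k+1},-2)$. It lowers $\Psi$ by at least $18(\mu_k-\mu_{k+1})>9\tau_k>\sigma\tau_k\Psi_k$, so it is accepted.

This proves the claim. The iterates converge to $(1,-2)$, which is not in $\{0\}\times S$.

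**Example 5.2** (The rate need not be quadratic for $1<p<2$). Let $\theta=t=1$, and put $u=\mu x+1$ and $v=x+\mu$. Near $z^*=0$, the function $\Phi=\omega(u,v)$ is $C^1$. As $z\to0$, the partial derivatives of $\omega$ satisfy
$$\omega_u=(1+|v/u|^p)^{(1-p)/p}-1=-\Big(\frac{p-1}p+o(1)\Big)|v|^p,\qquad\omega_v=-1+o(1).$$
So $H'(0)$ has rows $(1,0)$ and $(-1,-1)$, and is nonsingular. By the proof of Theorem 4.2, a run started close enough to $0$ takes only unit steps and satisfies $\|z^{k+1}\|\le\|z^k\|/2$.

Since $\omega=u\omega_u+v\omega_v$ and $v$ is linear in $z$, the second row of (3.2) reads
$$\omega_u\cdot(u_k+x^k\Delta\mu_k+\mu_k\Delta x^k)+\omega_v\cdot v_{k+1}=0,$$
with the derivatives taken at $(u_k,v_k)$. Hence $|v_{k+1}|\ge\frac{p-1}{2p}|v_k|^p$ for all $k$ if the start is close enough to $0$. Choosing $v_0\ne0$, we obtain $\log|v_k|\ge-Lp^k$ for a constant $L$.

Quadratic convergence would give $\log\|z^k\|\le-L'2^k$ for some $L'>0$ and all large $k$. Since $|v_k|\le\sqrt2\,\|z^k\|$ and $p<2$, this is impossible.

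## 6. Conclusions

For $\theta\in(0,1]$, the global convergence theorem of Lu, Gu and Wang follows from sublinearity of the NCP-function, a minimization over a ball, and an Armijo estimate. The proof keeps their hypotheses on $f$ and $S$, and covers every reference value satisfying (3.1). Under the hypotheses of Theorem 4.2 the rate is superlinear, and it is quadratic if also $p\ge2$ and $f'$ is locally Lipschitz. The examples show that neither the condition $\theta>0$ nor, for the quadratic rate, the condition $p\ge2$ can be dropped.
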